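# MEANS THAT PRESERVE SET CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean is an operation that turns $m\ge2$ nonempty closed convex subsets of $\mathbb R^n$ into one, preserves Painlevé-Kuratowski convergence, and returns $C$ when every argument is $C$. We show that a symmetric mean commuting with translations exists if and only if $n\le2$. For closed sets that need not be convex, and $n\ge2$, unions are the only idempotent operations that preserve paracosmic convergence and commute with all invertible affine maps.

**Keywords:** set convergence, paracosmic convergence, horizon cone, Minkowski average, mean.

&nbsp;

The rules for passing to the limit in an operation on unbounded sets come with conditions at the horizon. Rockafellar and Wets [**8**] developed such rules through cosmic and paracosmic convergence. Even for convex sets, their rule for sums assumes $C_1^\infty\cap-C_2^\infty=\{0\}$ [**8**, 5.10]. The Minkowski average $\frac12(C_1+C_2)$ displays the difficulty. The average of a line with itself is that line, but its average with a slightly tilted copy is a plane.

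Is the formula to blame, or would any way of averaging have the same defect? For convex functions a better formula is available. The proximal average is continuous for epi-convergence without any side condition [**2**], and it commutes with isometries in every dimension. But it does not take indicator functions to indicator functions, so it leaves the question open for sets.

The answer depends on the dimension. In the plane we construct a symmetric mean of closed convex sets that commutes with every isometry and agrees with the Minkowski average on configurations up to any prescribed diameter. For $n\ge3$, no symmetric mean commutes with even one nonzero translation. Any mean that does commute with one ignores all but a fixed argument when it is applied to cylinders in that direction. The same conclusion holds if we assume only that the modulus of continuity is unaffected by sliding the origin along a line.

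The closest earlier work we know is of two kinds. Gardner, Hug and Weil [**5**] classified the continuous, linearly covariant operations on *compact* convex sets, and Milman and Rotem [**6**] characterized additions of closed convex sets containing the origin. Our continuity requirement is one that Minkowski addition fails for $n\ge2$, and our main theorems need no linear covariance. Means on topological spaces go back to Aumann [**1**] and Eckmann [**4**], and reappear in social choice with Chichilnisky [**3**]. Their obstructions come from the topology of the space. Ours cannot come from topology alone, because symmetric means commuting with all orthogonal maps exist in every dimension. We borrow one argument from [**4**] and one from [**5**], and say so where they are used.

Section 1 collects the facts and definitions we need. Section 2 determines what a mean must do to cylinders, and section 3 gives the planar construction. In section 4 we find all the similarities with which a symmetric mean can commute; other affine maps are not classified. Section 5 treats nonconvex sets.

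## 1. SET CONVERGENCE AND MEANS

Let $\mathcal C(\mathbb R^n)$ be the space of nonempty closed convex subsets of $\mathbb R^n$. We write $\to$ for Painlevé-Kuratowski convergence, $\mathbb B$ for the unit ball, and $d_C$ and $\sigma_C$ for the distance and support functions of $C$. Convergence of nonempty closed sets is metrized [**8**, 1.10] by

$$d\!l(C,D)=\int_0^\infty\max_{|x|\le\rho}|d_C(x)-d_D(x)|\,e^{-\rho}\,d\rho .$$

Directly from this formula,

$$|d_C(0)-d_D(0)|\le d\!l(C,D),\qquad d\!l(C+a,D+a)\le e^{|a|}\,d\!l(C,D).\tag{1–1}$$

A nondecreasing sequence converges to the closure of its union. Hence the compact sets, which form a path-connected subset of $\mathcal C(\mathbb R^n)$, are dense, and $\mathcal C(\mathbb R^n)$ is connected.

The *horizon cone* $C^\infty$ consists of the limits of sequences $\lambda^\nu x^\nu$ with $x^\nu\in C$ and $\lambda^\nu\downarrow0$. For $C\in\mathcal C(\mathbb R^n)$ it is the recession cone. Convergence $C^\nu\to C$ is *paracosmic* if every cluster point of a sequence $\lambda^\nu x^\nu$, with $x^\nu\in C^\nu$ and $\lambda^\nu\downarrow 0$, belongs to $C^\infty$ [**8**, 4.2]. For compact $C$ this amounts to Pompeiu-Hausdorff convergence.

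**1.1. Theorem.** (Rockafellar and Wets [**8**, 4.3(a)]; Wijsman [**10**], see also [**9**, 11.35]). *Let $C^\nu\to C$ in $\mathcal C(\mathbb R^n)$.*

(a) *The convergence is paracosmic.*

(b) *One has $\liminf_\nu\sigma_{C^\nu}(u^\nu)\ge\sigma_C(u)$ whenever $u^\nu\to u$. For each unit vector $u$ there are unit vectors $u^\nu\to u$ with $\sigma_{C^\nu}(u^\nu)\to\sigma_C(u)$.*

By (a), it makes no difference in the convex case which of the two convergences an operation is asked to preserve.

Fix $m\ge2$. Boldface letters denote $m$-tuples of sets, such as $\mathbf C=(C_1,\dots,C_m)$. Limits, translations and other mappings are applied to tuples componentwise.

**1.2. Definition.** *A mean on $\mathcal C(\mathbb R^n)$ is a continuous mapping $\Phi:\mathcal C(\mathbb R^n)^m\to\mathcal C(\mathbb R^n)$ that is idempotent: $\Phi(C,\dots,C)=C$. It is symmetric if it is unchanged by permutations of its arguments. It commutes with an invertible affine map $g$ if $\Phi(g\mathbf C)=g\Phi(\mathbf C)$ for all $\mathbf C$.*

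*It is uniform along a unit vector $v$ if the mappings $\Phi_t(\mathbf C):=\Phi(\mathbf C+tv)-tv$ are equicontinuous, i.e.,*

$$\mathbf C^\nu\to\mathbf C\quad\Longrightarrow\quad\sup_{t\in\mathbb R}\,d\!l\big(\Phi_t(\mathbf C^\nu),\Phi_t(\mathbf C)\big)\to0 .$$

**1.3. Proposition.** *A mean that commutes with an isometry having no fixed point is uniform along some unit vector $v$. If the isometry is a translation, $v$ can be taken in its direction.*

**Proof.** By (1–1), uniformity is unaffected by a change of origin. We may therefore write the isometry as $g(x)=Qx+hv$, with $Q$ orthogonal, $Qv=v$ and $h>0$. Let $t=kh+s$, with $k$ an integer and $0\le s\le h$. Then $\mathbf C+tv=g^k(Q^{-k}\mathbf C+sv)$, so

$$\Phi_t(\mathbf C)=Q^k\,\Phi_s(Q^{-k}\mathbf C).$$

The mapping $(P,s,\mathbf C)\mapsto P\Phi_s(P^{-1}\mathbf C)$ is continuous, and $(P,s)$ ranges over the compact set $O(n)\times[0,h]$. Equicontinuity follows. □

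## 2. MEANS OF CYLINDERS

Throughout this section $n\ge2$, and $\Phi$ is a mean that is uniform along $v$. Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$ with $v=(0,1)$. A very long convex set looks locally like a cylinder. Applying $\Phi$ to such sets will convert the convexity of its values into a concavity property of the operation itself.

**2.1. Lemma.** *There is a mean $\varphi$ on $\mathcal C(\mathbb R^{n-1})$ with $\Phi(\mathbf A\times\mathbb R)=\varphi(\mathbf A)\times\mathbb R$. Moreover, for any real numbers $t^\nu$,*

$$\mathbf C^\nu-t^\nu v\to\mathbf A\times\mathbb R\quad\Longrightarrow\quad\Phi(\mathbf C^\nu)-t^\nu v\to\varphi(\mathbf A)\times\mathbb R .\tag{2–1}$$

**Proof.** Put

$$b(\mathbf A):=\sup_t d\big(tv,\Phi(\mathbf A\times\mathbb R)\big)=\sup_t d\big(0,\Phi_t(\mathbf A\times\mathbb R)\big).$$

By equicontinuity and (1–1), the sets $\{b<\infty\}$ and $\{b=\infty\}$ are both open. The first contains the tuples $(A,\dots,A)$, so by connectedness $b$ is finite everywhere. Thus $\pm v$ belong to the horizon cone of $\Phi(\mathbf A\times\mathbb R)$, and this set is a cylinder $\varphi(\mathbf A)\times\mathbb R$. The mapping $\varphi$ inherits continuity and idempotence from $\Phi$.

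For (2–1), note that $\Phi(\mathbf C^\nu)-t^\nu v=\Phi_{t^\nu}(\mathbf C^\nu-t^\nu v)$. The distance from this set to $\Phi_{t^\nu}(\mathbf A\times\mathbb R)=\varphi(\mathbf A)\times\mathbb R$ tends to zero. □

**2.2. Lemma.** *If $A_i,B_i,E_i\in\mathcal C(\mathbb R^{n-1})$ are compact and $\frac12(A_i+B_i)\subset E_i$ for all $i$, then*

$$\tfrac12\big(\varphi(\mathbf A)+\varphi(\mathbf B)\big)\subset\varphi(\mathbf E).$$

*In particular, taking $\mathbf A=\mathbf B$, $\varphi$ preserves inclusions between tuples of compact sets.*

**Proof.** For $0\le s\le1$ define

$$K_i(s):=(1-s)E_i+sA_i,\qquad K_i(-s):=(1-s)E_i+sB_i .$$

The hypothesis makes $s\mapsto\sigma_{K_i(s)}(u)$ concave on $[-1,1]$ for each $u$. Hence the compact sets

$$C_i^\nu:=\{(x,\nu s)\mid -1\le s\le1,\ x\in K_i(s)\}$$

are convex. For fixed $|s|<1$ we have $C_i^\nu-\nu sv\to K_i(s)\times\mathbb R$, so (2–1) gives

$$\Phi(\mathbf C^\nu)-\nu sv\to\varphi(\mathbf K(s))\times\mathbb R .$$

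Let $0<s<1$, $a\in\varphi(\mathbf K(s))$ and $b\in\varphi(\mathbf K(-s))$. There are points $p^\nu,q^\nu\in\Phi(\mathbf C^\nu)$ with $p^\nu-\nu sv\to(a,0)$ and $q^\nu+\nu sv\to(b,0)$. Their midpoints belong to $\Phi(\mathbf C^\nu)$ and converge to $(\frac12(a+b),0)$. Since $\Phi(\mathbf C^\nu)\to\varphi(\mathbf E)\times\mathbb R$, we get $\frac12(a+b)\in\varphi(\mathbf E)$. Now let $s\uparrow1$ and use the continuity of $\varphi$. □

**2.3. Theorem.** *Let $n\ge2$, and let $\Phi$ be a mean on $\mathcal C(\mathbb R^n)$ that is uniform along $v$. There are weights $w_i\ge0$, with sum $1$, such that*

$$\Phi(\mathbf C)=\operatorname{cl}\sum_iw_iC_i\qquad\text{when }C_i+\mathbb Rv=C_i\text{ for all }i,\tag{2–2}$$

$$\operatorname{cl}\big(\Phi(\mathbf C)+\mathbb Rv\big)=\operatorname{cl}\Big(\sum_iw_iC_i+\mathbb Rv\Big)\qquad\text{when }v\in\bigcap_iC_i^\infty .\tag{2–3}$$

**Proof.** For $x=(x_1,\dots,x_m)$ put $f(x):=\varphi(\{x_1\},\dots,\{x_m\})$. By 2.2, $f(x)+f(-x)\subset2f(0)=\{0\}$, so $f(x)$ is a single point. The same lemma then gives $\frac12(f(x)+f(y))=f(\frac12(x+y))$. Being continuous with $f(0)=0$, the mapping $f$ is linear, say $f(x)=\sum_iW_ix_i$.

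Take $x_i=a$ and $x_j=0$ for $j\ne i$, and compare with the tuple whose entries all equal the segment $[0,a]$. Monotonicity yields $W_ia\in[0,a]$ for every $a$. Hence $W_i=w_iI$ with $0\le w_i\le1$, and idempotence gives $\sum_iw_i=1$.

Write $M(\mathbf A):=\sum_iw_iA_i$. For compact sets, monotonicity shows that $M(\mathbf A)\subset\varphi(\mathbf A)$. To reverse this inclusion, let $S:=\sum_jA_j$ and $B_i:=\sum_{j\ne i}A_j$. Applying 2.2 with every $E_i=\frac12S$, we find

$$\varphi(\mathbf A)+M(\mathbf B)\subset\varphi(\mathbf A)+\varphi(\mathbf B)\subset S=M(\mathbf A)+M(\mathbf B).$$

Comparison of support functions cancels the compact set $M(\mathbf B)$, so $\varphi(\mathbf A)=M(\mathbf A)$. For general $\mathbf A$, approximation by the sets $A_i\cap\nu\mathbb B$ gives $\varphi(\mathbf A)=\operatorname{cl}M(\mathbf A)$. This is (2–2).

If $v\in C_i^\infty$ for all $i$, the sets $C_i-\nu v$ increase and converge to the cylinder $\operatorname{cl}(C_i+\mathbb Rv)$. By (2–1), $\Phi(\mathbf C)-\nu v$ converges to the right side of (2–3). Since that set is nonempty, $v\in\Phi(\mathbf C)^\infty$. Then $\Phi(\mathbf C)-\nu v$ also converges to the left side. □

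On cylinders, then, there is no alternative to the Minkowski formula. When the cross-section has room for two different lines through a point, that formula has a discontinuity unless it is trivial.

**2.4. Theorem.** *Let $n\ge3$, and let $\Phi$ be a mean on $\mathcal C(\mathbb R^n)$ that is uniform along $v$. There is an index $k$ such that*

$$\Phi(\mathbf C)=C_k\qquad\text{when }C_i+\mathbb Rv=C_i\text{ for all }i,$$

$$\operatorname{cl}\big(\Phi(\mathbf C)+\mathbb Rv\big)=\operatorname{cl}(C_k+\mathbb Rv)\qquad\text{when }v\in\bigcap_iC_i^\infty .$$

*In particular, $\Phi$ is not symmetric. If $\Phi$ commutes with all translations, the same $k$ serves for every $v$.*

**Proof.** Suppose $0<w_k<1$ for some $k$ in 2.3. In a two-dimensional subspace $P$ of $\mathbb R^{n-1}$, choose lines $\ell^\nu\to\ell$ through the origin with $\ell^\nu\ne\ell$. Put $A_k^\nu=\ell^\nu$ and $A_i^\nu=\ell$ for $i\ne k$. Then

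$$\varphi(\mathbf A^\nu)=w_k\ell^\nu+(1-w_k)\ell=P,$$

whereas continuity requires $\varphi(\mathbf A^\nu)\to\ell$. So one weight equals $1$, and the formulas follow from 2.3.

For the last assertion, fix $v$ and distinct points $a_i\in v^\perp$. Applied to the lines $a_i+\mathbb Rv'$, the mean returns $a_{k(v')}+\mathbb Rv'$. Continuity forces $k(v')=k(v)$ for $v'$ near $v$, and the unit sphere is connected. □

The theorem does not say that $\Phi(\mathbf C)=C_k$ for all $\mathbf C$, and this can be false. Take

$$\Phi(C,D)=(1-\tau)C+\tau D,\qquad\tau=\big(2+\operatorname{diam}(C\cup D)\big)^{-2},$$

with $\tau=0$ for unbounded pairs. This is a mean commuting with all isometries. It is continuous at unbounded pairs because $\tau\operatorname{diam}(C\cup D)\to0$ as the diameter tends to infinity.

## 3. MEANS IN THE PLANE

Fix weights $w_i>0$ with sum $1$, and keep the notation $M(\mathbf C)=\sum_iw_iC_i$. The set $\operatorname{cl}M(\mathbf C)$ is described by averaging inequalities for the $C_i$ that have a common normal. A slight tilt can leave the sets with no common normal. We shall therefore also average inequalities with different normals, relaxing the result by an amount that depends on their disagreement. The dimension is arbitrary until 3.6.

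For an $m$-tuple $u$ of unit vectors, put

$$\delta(u):=\max_{i,j}|u_i-u_j|,\qquad\mu(u):=\min\{\delta(u),2-\delta(u)\},\qquad\kappa(u):=\frac{\sqrt{\delta(u)}}{2-\delta(u)},$$

the last only when $\delta(u)<2$. Let

$$G_{\mathbf C}(z,u):=\sum_iw_i\big(\langle u_i,z\rangle-\sigma_{C_i}(u_i)\big).$$

As a function of $z$, this is either affine or identically $-\infty$.

**3.1. Definition.** *For $r>0$, let*

$$\Psi_r(\mathbf C):=\{z\mid G_{\mathbf C}(z,u)\le r\kappa(u)\text{ whenever }\delta(u)<2\}.$$

*A point $z$ is $r$-strict for $\mathbf C$ if $z\in M(\mathbf C)$ and $G_{\mathbf C}(z,u)<r\kappa(u)$ whenever $0<\delta(u)<2$.*

The set $\Psi_r(\mathbf C)$ is closed and convex, but may be empty. The constraints with $\delta(u)=0$ describe exactly $\operatorname{cl}M(\mathbf C)$. Hence $\Psi_r(\mathbf C)$ lies in $\operatorname{cl}M(\mathbf C)$ and contains all the $r$-strict points.

For $x\in C_1\times\dots\times C_m$, write $\bar x:=\sum_iw_ix_i$ and $s(x):=\max_i|x_i-\bar x|$. Then

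$$G_{\mathbf C}(\bar x,u)\le\sum_iw_i\langle u_i,\bar x-x_i\rangle=\sum_iw_i\langle u_i-u_1,\bar x-x_i\rangle\le s(x)\,\delta(u).$$

Also $\delta/\kappa=\sqrt\delta\,(2-\delta)\le2\sqrt\mu$. So, for $0<\delta(u)<2$,

$$G_{\mathbf C}(\bar x,u)\ge r\kappa(u)\quad\Longrightarrow\quad r\le2s(x)\sqrt{\mu(u)} .\tag{3–1}$$

Since $\mu\le1$, the point $\bar x$ is $r$-strict whenever $2s(x)<r$. In particular $\Psi_r(C,\dots,C)=C$ for every $r$.

**3.2. Lemma.** *Let $\mathbf C^\nu\to\mathbf C$, $r^\nu\to r>0$, and $x_i^\nu\in C_i^\nu$ with $x^\nu\to x$. If $\bar x$ is $r$-strict for $\mathbf C$, then $\bar x^\nu$ is $r^\nu$-strict for $\mathbf C^\nu$ for all large $\nu$.*

**Proof.** Otherwise, along a subsequence, there are $u^\nu\to u$ with $0<\delta(u^\nu)<2$ and $G_{\mathbf C^\nu}(\bar x^\nu,u^\nu)\ge r^\nu\kappa(u^\nu)$. The numbers $s(x^\nu)$ are bounded, so (3–1) keeps $\mu(u^\nu)$ away from $0$. Thus $0<\delta(u)<2$. The first part of 1.1(b) gives $G_{\mathbf C}(\bar x,u)\ge r\kappa(u)$, a contradiction. □

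**3.3. Proposition.** *If $\mathbf C$ has an $r$-strict point, then $\Psi_{r^\nu}(\mathbf C^\nu)\to\Psi_r(\mathbf C)$ whenever $\mathbf C^\nu\to\mathbf C$ and $r^\nu\to r$.*

**Proof.** Suppose $z^\nu\in\Psi_{r^\nu}(\mathbf C^\nu)$ and $z^\nu\to z$ along a subsequence. Given $u$ with $\delta(u)<2$, use 1.1(b) to choose unit vectors $u_i^\nu\to u_i$ with $\sigma_{C_i^\nu}(u_i^\nu)\to\sigma_{C_i}(u_i)$. Eventually $\delta(u^\nu)<2$, and passing to the limit gives $G_{\mathbf C}(z,u)\le r\kappa(u)$. So the outer limit lies in $\Psi_r(\mathbf C)$.

By 3.2, the inner limit contains every $r$-strict point. It remains to show that these points are dense in $\Psi_r(\mathbf C)$. Let $\bar x$ be $r$-strict. By 3.2 with constant sequences $\mathbf C^\nu$ and $r^\nu$, we can move each $x_i$ slightly into the relative interior $\operatorname{ri}C_i$ without losing strictness. Then $\bar x\in\operatorname{ri}M(\mathbf C)$ [**7**, 6.6.2].

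Now take $z\in\Psi_r(\mathbf C)\subset\operatorname{cl}M(\mathbf C)$ and $0<\tau\le1$. The point $(1-\tau)z+\tau\bar x$ belongs to $M(\mathbf C)$ [**7**, 6.1], and it satisfies the strict inequalities because $\bar x$ does. Let $\tau\downarrow0$. □

To obtain a mean it is thus enough to choose $r$ continuously in $\mathbf C$, and large enough for a strict point to exist. This is easy if the origin may be used.

**3.4. Corollary.** *For every $n$ there is a symmetric mean on $\mathcal C(\mathbb R^n)$ commuting with all orthogonal maps.*

**Proof.** Take equal weights and $r=1+4\max_id_{C_i}(0)$. The points $x_i\in C_i$ nearest to the origin satisfy $2s(x)<r$. □

A choice that is invariant under translations takes more care. The obvious candidate, based on $\inf s(x)$, is discontinuous: two distinct parallel lines can be approximated by lines that meet. We shall discount the spread $s(x)$ when the sets travel a long way together.

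Let $\omega:=\min_iw_i$. For $x,y\in(\mathbb R^n)^m$ define

$$s:=\max\{s(x),s(y)\},\qquad L:=\frac\omega6\,|\bar y-\bar x|,\qquad q(x,y):=\frac{s^3}{s+L},$$

with $q=0$ when $s=0$. Since $0\le q\le s^2$, the function $q$ is continuous. It is positively homogeneous of degree $2$. Put

$$\gamma(\mathbf C):=\inf\{q(x,y)\mid x_i,y_i\in C_i\text{ for all }i\}.$$

**3.5. Lemma.** *The function $\gamma$ is continuous on $\mathcal C(\mathbb R^n)^m$ and invariant under isometries.*

**Proof.** Invariance is clear. Let $\mathbf C^\nu\to\mathbf C$. Approximating points of $C_i$ by points of $C_i^\nu$ gives $\limsup_\nu\gamma(\mathbf C^\nu)\le\gamma(\mathbf C)$.

If $\bigcap_iC_i^\infty$ contains some $v\ne0$, take $y_i=x_i+tv$ and let $t\to\infty$. Then $s$ is constant and $L\to\infty$, so $\gamma(\mathbf C)=0$ and we are done.

Suppose instead that $\bigcap_iC_i^\infty=\{0\}$. Choose $x_i^\nu,y_i^\nu\in C_i^\nu$ with $q(x^\nu,y^\nu)\le\gamma(\mathbf C^\nu)+1/\nu$. These values are bounded. If the points were unbounded, a subsequence would satisfy $\lambda^\nu(x^\nu,y^\nu)\to(x,y)\ne0$ for some $\lambda^\nu\downarrow0$. By 1.1(a) we would have $x_i,y_i\in C_i^\infty$, and by homogeneity $q(x,y)=0$. Then all the $x_i$ would coincide, and so would all the $y_i$, giving a nonzero element of $\bigcap_iC_i^\infty$.

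So the points are bounded, and their cluster points show that $\gamma(\mathbf C)\le\liminf_\nu\gamma(\mathbf C^\nu)$. □

The next step is the only one that uses the plane, where a direction has just two unit normals.

**3.6. Lemma.** *If $n=2$, $r>0$ and $r^2>8\gamma(\mathbf C)$, then $\mathbf C$ has an $r$-strict point.*

**Proof.** Choose $x_i,y_i\in C_i$ with $8q(x,y)<r^2$. Put $p:=\frac12(x+y)$ and $z:=\bar p$, so that $z\in M(\mathbf C)$ and $s(p)\le s$. Write $\bar y-\bar x=2hv$ with $h\ge0$ and $|v|=1$; thus $L=\omega h/3$.

The points $x_i$ and $y_i$ lie within distance $s$ of $z-hv$ and $z+hv$, respectively. Hence

$$\sigma_{C_i}(u_i)\ge\langle u_i,z\rangle+h|\langle u_i,v\rangle|-s .$$

With $\alpha:=\max_i|\langle u_i,v\rangle|$, this gives $G_{\mathbf C}(z,u)\le s-\omega h\alpha$.

Each $u_i$ lies within distance $\sqrt2\,\alpha$ of one of the two unit vectors orthogonal to $v$. If the same one serves for all $i$, then $\delta(u)\le2\sqrt2\,\alpha$. Otherwise $\delta(u)\ge2-2\sqrt2\,\alpha$. In both cases $\mu(u)\le3\alpha$, and so

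$$G_{\mathbf C}(z,u)\le s-L\mu(u).$$

Suppose $G_{\mathbf C}(z,u)\ge r\kappa(u)$ for some $u$ with $0<\delta(u)<2$. Then $L\mu(u)<s$, so $s>0$ and $(s+L)\mu(u)\le2s$. Applying (3–1) to $p$, we obtain

$$r^2\le4s^2\mu(u)\le\frac{8s^3}{s+L}=8q(x,y)<r^2 .$$

This contradiction shows that $z$ is $r$-strict. □

**3.7. Theorem.** *Let $w_i>0$ have sum $1$, and let $\rho>0$. The formula*

$$\Phi(\mathbf C):=\Psi_{r(\mathbf C)}(\mathbf C),\qquad r(\mathbf C):=3\rho+3\sqrt{\gamma(\mathbf C)},$$

*defines a mean on $\mathcal C(\mathbb R^2)$ that commutes with every isometry. It is symmetric when the weights are equal, and it satisfies*

$$\{\bar x\mid x_i\in C_i,\ s(x)\le\rho\}\ \subset\ \Phi(\mathbf C)\ \subset\ \operatorname{cl}\sum_iw_iC_i .\tag{3–2}$$

*In particular, $\Phi(\mathbf C)=\sum_iw_iC_i$ when $\operatorname{diam}\bigcup_iC_i\le\rho$, and for each fixed $\mathbf C$ the set $\Phi(\mathbf C)$ converges to $\operatorname{cl}\sum_iw_iC_i$ as $\rho\to\infty$.*

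**Proof.** By 3.6, every $\mathbf C$ has an $r(\mathbf C)$-strict point, so $\Phi(\mathbf C)$ is nonempty. Continuity follows from 3.3 and 3.5. Idempotence and (3–2) follow from the remarks after 3.1, since $2\rho<r(\mathbf C)$.

For an isometry $g(x)=Qx+a$ we have $G_{g\mathbf C}(gz,Qu)=G_{\mathbf C}(z,u)$, $\delta(Qu)=\delta(u)$ and $r(g\mathbf C)=r(\mathbf C)$. Hence $\Phi$ commutes with $g$. With equal weights, the construction is unchanged by permutations. The last sentence of the theorem is a consequence of (3–2). □

Testing (3–2) on parallel lines shows that the weights assigned to this mean by 2.3 are the given $w_i$. Zero weights are obtained by ignoring arguments. Thus every weight vector in 2.3 occurs when $n=2$, whereas only the trivial ones occur when $n\ge3$.

## 4. SYMMETRIES

We can now say exactly which similarities are compatible with averaging.

**4.1. Theorem.** *Let $m\ge2$, and let $g$ be a similarity of $\mathbb R^n$. A symmetric mean on $\mathcal C(\mathbb R^n)$ commuting with $g$ exists if and only if one of the following holds:*

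(a) $n=1$;

(b) *$n=2$ and $g$ is an isometry;*

(c) *$n\ge3$ and $g$ is an isometry with a fixed point.*

*Moreover, a symmetric mean commuting with all translations exists if and only if $n\le2$.*

**Proof.** For $n=1$, convergence means convergence of left endpoints in $[-\infty,\infty)$ and of right endpoints in $(-\infty,\infty]$. The Minkowski average is therefore continuous, and it commutes with every invertible affine map. Existence in (b) comes from 3.7, and in (c) from 3.4 with the origin at the fixed point. For $n\ge3$, isometries without a fixed point are excluded by 1.3 and 2.4. This also settles the final assertion.

It remains to exclude a similarity of ratio different from $1$ when $n\ge2$. After a change of origin, and inverting $g$ if necessary, we have $g=\lambda Q$ with $Q$ orthogonal and $0<\lambda<1$. Choose $k_j\to\infty$ with $Q^{k_j}\to I$. For a tuple $\mathbf L$ of lines through the origin,

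$$\lambda^{k_j}\Phi(\mathbf L)=Q^{-k_j}\Phi(Q^{k_j}\mathbf L)\to\Phi(\mathbf L).$$

The left side converges to $\Phi(\mathbf L)^\infty$, so $\Phi(\mathbf L)$ is a cone.

Lines form a closed subset of the space of closed convex cones. They also form an open subset. Indeed, let $K$ be a closed convex cone sufficiently close to $\mathbb Rv$, with $|v|=1$. Then $K\cap v^\perp=\{0\}$, and $K$ contains points $a,b$ with $\langle a,v\rangle=1$ and $\langle b,v\rangle=-1$. Since $a+b\in K\cap v^\perp$, we have $b=-a$. Then $x-\langle x,v\rangle a\in K\cap v^\perp$ for all $x\in K$, so $K=\mathbb Ra$.

By connectedness and idempotence, $\Phi$ therefore restricts to a symmetric mean on the projective space $\mathbb RP^{n-1}$. We finish with Eckmann's argument [**4**]. Since $\pi_{n-1}(\mathbb RP^{n-1})\cong\mathbb Z$, the mean induces a symmetric homomorphism $\mathbb Z^m\to\mathbb Z$. It has the form $(a_i)\mapsto c\sum_ia_i$ with $c$ an integer, and idempotence gives $mc=1$. This is impossible. □

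The proximal average also preserves order and depends continuously on its weights. For sets, both features are lost already in the plane.

**4.2. Corollary.** *Let $n\ge2$ and $m=2$. There is no family of means $\Phi^\tau$, $0\le\tau\le1$, each commuting with translations, such that $\tau\mapsto\Phi^\tau(C,D)$ is a continuous path from $C$ to $D$ for every pair $C,D$.*

**Proof.** By (2–2), $\Phi^\tau(\mathbb Rv,\mathbb R^n)$ is always either $\mathbb Rv$ or $\mathbb R^n$. □

**4.3. Proposition.** *Let $n\ge2$ and $m=2$. No symmetric mean on $\mathcal C(\mathbb R^n)$ preserves inclusions.*

**Proof.** Suppose $\Phi$ does. For a unit vector $u$, the set $\Phi(\{\nu u\},\{-\nu u\})$ is a subsegment of $[-\nu u,\nu u]$. Write its midpoint as $c(u)u$. The function $c$ is continuous and odd, so it vanishes at some $u^\nu$. Pass to a subsequence with $u^\nu\to u$, and take a unit vector $v\perp u$.

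Let $\ell_\pm^\nu$ be the line through $v$ and $\pm\nu u^\nu$. By monotonicity, $0\in\Phi(\ell_+^\nu,\ell_-^\nu)$. But both lines converge to $v+\mathbb Ru$, which does not contain $0$. □

## 5. NONCONVEX SETS

Once the values need not be convex, the union is available. It is symmetric and idempotent, commutes with affine maps, and preserves paracosmic convergence [**8**, section 5]. With full affine covariance it is essentially the only possibility. The first step of the proof adapts [**5**, Lemma 4.1].

**5.1. Theorem.** *Let $n\ge2$. Let $\Phi$ be an idempotent operation taking $m$-tuples of nonempty closed subsets of $\mathbb R^n$ to nonempty closed subsets. If $\Phi$ preserves paracosmic convergence and commutes with all invertible affine maps, there is a nonempty $I\subset\{1,\dots,m\}$ such that $\Phi(\mathbf C)=\bigcup_{i\in I}C_i$ for all $\mathbf C$.*

**Proof.** Let the $C_i$ be compact. Then $\nu^{-1}C_i\to\{0\}$ paracosmically, hence so does $\nu^{-1}\Phi(\mathbf C)$, and $\Phi(\mathbf C)$ is compact. Every affine map $H:\mathbb R^n\to\mathbb R^n$ is a limit of invertible ones, so

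$$\Phi(H\mathbf C)=H\Phi(\mathbf C)\qquad\text{for compact }C_i.\tag{5–1}$$

In particular, compact sets in an affine subspace are mapped into that subspace.

We claim next that

$$\Phi(\mathbf C)\subset\bigcup_iC_i\qquad\text{for finite }C_i.\tag{5–2}$$

A point outside this finite union is kept outside it by a suitable linear map onto the first axis. By (5–1), it is therefore enough to treat sets on that axis. Work in the plane of the first two coordinates, write $C_i=A_i\times\{0\}$ and $E:=\bigcup_iA_i$, and let $(z,0)\in\Phi(\mathbf C)$. Put

$$D_i:=A_i\times[-1,1],\qquad D_i':=D_i\cup(E\times\{-2\}).$$

Projecting on the two axes, we see from (5–1) and idempotence that $\Phi(\mathbf D)$ contains a point $(z,h)$ with $|h|\le1$, and that $\Phi(\mathbf D')\subset E\times\mathbb R$. By reflection we may take $h\ge0$.

Let $g^\nu$ replace the second coordinate $x_2$ by $\nu(x_2-h)$, leaving the others fixed. Put $J=\mathbb R$ if $h<1$ and $J=(-\infty,0]$ if $h=1$. Both $g^\nu D_i$ and $g^\nu D_i'$ converge paracosmically to $A_i\times J$, because the extra points escape in the direction $(0,-1)$, which lies in $(A_i\times J)^\infty$. Thus $g^\nu\Phi(\mathbf D)$ and $g^\nu\Phi(\mathbf D')$ have the same limit. The former sets contain $(z,0)$, and the latter lie in $E\times\mathbb R$. Hence $z\in E$, which proves (5–2).

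Now let $\mathbf C$ be a tuple of finite sets, and let $x$ belong to $C_k$ and to no other $C_i$. Move the remaining points continuously within $\mathbb R^n\setminus\{x\}$, allowing them to merge. By (5–2) and continuity, whether $x\in\Phi(\mathbf C)$ does not change. As $n\ge2$, all the remaining points can be moved to a single point $y\ne x$. By affine covariance, the answer therefore depends only on $k$ and on whether $C_k$ is a singleton.

It does not depend on the latter. Take $C_k=\{x,x'\}$ and $C_i=\{y\}$ for $i\ne k$. The answer is the same for $x$ and $x'$, and letting $x'\to x$ shows that it is also the answer for $C_k=\{x\}$.

Let $I$ be the set of $k$ for which the answer is yes. Then $\Phi(\mathbf C)=\bigcup_{i\in I}C_i$ for pairwise disjoint finite sets, and $I\ne\emptyset$. Every tuple is a paracosmic limit of such tuples: take finite $\nu^{-1}$-nets in the sets $C_i\cap\nu\mathbb B$, and perturb them by at most $\nu^{-1}$ to make them disjoint. Passing to the limit completes the proof. □
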